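# On the Rate of Convergence of Bagged Estimates with an Arbitrary Base Learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagging the nearest neighbor rule on subsamples of size $n^\gamma$, $\gamma<1$, can achieve the minimax rate for Lipschitz regression. We ask when this is possible if the base learner may be chosen freely. We consider bounded responses, a given design distribution and polynomially many subsamples; the lower bounds allow any number of subsamples if the base learner is bounded. For the symmetric convex hull of any bounded dictionary with polynomial covering numbers, we prove that bagging with $\gamma<1$ achieves the minimax exponent if and only if a linear smoother does. More precisely, the exponent of bagging is at most $(1-\gamma)$ times the linear exponent plus $\gamma$ times the minimax exponent, and this bound cannot be improved in general. For sums of trees and for shallow neural networks under a uniform design, we determine the best risk of bagging at every subsample size, up to logarithmic factors. The results rest on a finite sample lower bound valid for every compact, symmetric, convex class of bounded functions.

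*Index Terms* — Bagging, Subsampling, Random forests, Linear smoothers, Kolmogorov widths, Rates of convergence.

*AMS Classification*: 62G08, 62G20, 62C20.

# 1 Introduction

## 1.1 Bagging

Bagging (Breiman [6]) fits a base learner to random subsamples and averages the fits. Much of its theory concerns subsamples that are polynomially smaller than the data set. This is the case for the limit theorems on random forests of Mentch and Hooker [17] and Wager and Athey [22]. It is therefore natural to ask how much accuracy small subsamples cost, and whether a better base learner could avoid that cost.

Let $Z_i=(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(\mathbf X,Y)$ with $|Y|\le1$, and let $r(\mathbf x)=\mathbb E[Y|\mathbf X=\mathbf x]$. The distribution $\mu$ of $\mathbf X$ is given, and $\|\cdot\|$ is the norm of $L^2(\mu)$. A *base learner* is any square integrable, possibly randomized, map $h$ from $k$ observations to $L^2(\mu)$. Draw $T$ independent ordered subsamples of size $k\le n$, each without replacement, and let $H_1,\dots,H_T$ be the outputs of independent runs of $h$ on them. The bagged estimate is

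$$r_n^\star=\frac1T\sum_{t=1}^TH_t .$$

For a class $\mathcal F$ of regression functions, we study

$$\mathcal R(n,k,T)=\inf_h\ \sup\ \mathbb E\|r_n^\star-r\|^2 ,$$

where the supremum is over all distributions as above with $r\in\mathcal F$. The base learner may depend on $n,k,T,\mu$ and $\mathcal F$. For $k=n$, this is the usual minimax risk.

Lower bounds on $\mathcal R$ also apply to two common variants.

1. *Sampling with replacement.* A randomized base learner can generate the pattern of repetitions itself, so this is a special case.
2. *Arbitrarily large ensembles.* Suppose $|h|\le1$. The risk of the infinite ensemble is at most that of any finite one, and it is within $1/n$ of the risk for $T=n$. Hence, for all $T\le\infty$, the maximal risk is at least $\mathcal R(n,k,n)-1/n$. This covers every forest whose trees are grown and fitted on their own subsamples and predict by leaf averages, whatever the splitting rule.

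## 1.2 Bagging and linear smoothers

Biau, Cérou and Guyader [4] proved that, in dimension $d\ge3$, the bagged 1-nearest neighbor estimate with $k\propto n^{d/(d+2)}$ has the minimax rate for Lipschitz functions. They presented this as a step toward understanding random forests. Small subsamples also suffice for nearest neighbor classification (Samworth [19]) and for kernel ridge regression (Zhang, Duchi and Wainwright [23]).

In all three cases the bagged regression estimate is a *linear smoother*, that is, a sum $\sum_iW_i(\mathbf x)Y_i$ whose weights do not depend on the responses. Trees and networks are used because they can adapt to the responses, and linear smoothers are known to be suboptimal where such adaptation matters (Donoho and Johnstone [9]). Does the conclusion of [4] survive in those problems, for a well chosen base learner?

We show that it does not. Let $\mathcal F$ be the symmetric convex hull of a bounded dictionary with polynomial covering numbers, for instance a Vapnik–Chervonenkis class. Let $n^{-\beta(\gamma)}$ be the best rate, in the sense of exponents, obtained with polynomially many subsamples of size $n^\gamma$. Then $\beta(0)$ is the exponent of linear smoothers and $\beta(1)$ is the minimax exponent. Our main result (Theorem 2.3) is

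$$\beta(\gamma)\le(1-\gamma)\,\beta(0)+\gamma\,\beta(1).$$

Thus, on these classes, polynomially small subsamples preserve the minimax exponent only when a linear smoother already attains it. For sums of trees under a uniform design, we find that $\mathcal R$ equals $\min\{n^{-1/2},(nk)^{-1/3}\}$ up to logarithmic factors, whereas the minimax rate is $n^{-2/3}$.

The earlier negative results known to us concern particular procedures: non-adaptive forests (Lin and Jeon [15]), the subagged lasso (Bradic [5]), and averages of isotonic estimates over disjoint blocks (Banerjee, Durot and Sen [2]). Closest in method are the bias–variance inequalities of Derumigny and Schmidt-Hieber [8], which apply to arbitrary estimates and cover sparse Gaussian models. The idea that bagging smooths a statistic and damps its higher order components appears in Friedman and Hall [12], Buja and Stuetzle [7], and Su et al. [21]. We turn this smoothness into a risk bound in terms of Kolmogorov widths, which needs no orthogonal basis and no assumption on how the base learner works.

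Subsection 2.1 gives the general lower bound. It is applied to convex classes in subsection 2.2, to dictionaries in subsection 2.3, and to trees and networks in subsection 2.4. The remaining proofs are in section 3.

# 2 Rates of convergence

Throughout, $\mathcal F\neq\{0\}$ is a compact, convex, symmetric subset of $L^2(\mu)$ whose elements satisfy $|f|\le1$. For $N\ge0$, the Kolmogorov width of a set $\mathcal G$ is

$$w_N(\mathcal G)=\inf_{\dim E\le N}\ \sup_{g\in\mathcal G}\ \operatorname{dist}(g,E),$$

where $E$ runs over linear subspaces. We write $w_N=w_N(\mathcal F)$ and $\ell=\ln(enT)$. The letters $c,C$ denote positive constants that do not depend on $n,k,T$. The notation $a\lesssim b$ means $a\le C(\ln en)^Cb$.

## 2.1 A general lower bound

A signal of norm at most $k^{-1/2}$ cannot be reliably detected from one subsample. The next theorem considers sums of $s$ such signals, which may be much larger. It says that on these sums bagging does no better than a projection estimate, up to a logarithmic factor.

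**Theorem 2.1** *Let $s\ge1$ be an integer, and let $\mathcal G\subset\frac12\mathcal F$ satisfy $\|g\|\le k^{-1/2}$ for all $g\in\mathcal G$. Suppose that, for all $g_1,\dots,g_s\in\mathcal G$ and $t_1,\dots,t_s\in[0,1]$,*

$$\mathbb P\Big(\sum_{i=1}^s\varepsilon_it_ig_i\notin\tfrac12\mathcal F\Big)\le\frac1s,\qquad(2.1)$$

*where the $\varepsilon_i$ are independent uniform signs. Then, with $D=\lceil\max\{15,\ln(sT)\}\rceil$,*

$$\mathcal R(n,k,T)\ge\frac1{432}\,\min_{N\ge0}\left[\frac Nn+\frac{s\,w_N(\mathcal G)^2}{D^2}\right].$$

**Proof of Theorem 2.1** Let $P_r$ be the distribution with $Y\in\{-1,1\}$ and regression function $r$. Fix a bagged estimate whose risk is at most $R<\infty$ under every $P_r$, $r\in\mathcal F$. Its bias $b(r)=\mathbb E_rr_n^\star-r$ satisfies $\|b(r)\|^2\le R$ on $\mathcal F$. The bagging structure enters only through the following result.

**Proposition 2.1** *For each $r\in\frac12\mathcal F$, there is an operator $A_r$ on $L^2(\mu)$, with Hilbert–Schmidt norm at most $\sqrt{2nR}$, such that for $g\in\mathcal G$ and $|t|\le1$,*

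$$\mathbb E_{r+tg}\,r_n^\star=p(t)+e(t).$$

*Here $p$ is an $L^2(\mu)$-valued polynomial of degree at most $D$, $p'(0)=A_rg$, and $\|e(t)\|^2\le R/s$.*

We follow the pattern of the van Trees inequality (see [13]), replacing integration by parts with an interpolation formula. By Lemma 3.1, there is a finitely supported random pair $(\tau,\omega)$ such that $\tau$ is symmetric on $[-1,1]$, $|\omega|=D$, and

$$\mathbb E[\omega\,p(\tau)]=p'(0)\quad\text{whenever }\deg p\le D.\qquad(2.2)$$

In particular, $\mathbb E\omega=0$. Let $g$ be a finitely supported random element of $\mathcal G$, independent of $(\tau,\omega)$. Take independent copies $(g_i,\tau_i,\omega_i)$, $i=1,\dots,s$, and set

$$\theta=\sum_{i=1}^s\tau_ig_i,\qquad\theta_i=\theta-\tau_ig_i,\qquad B_i=\{\theta_i\in\tfrac12\mathcal F\}.$$

The event $B_i$ is independent of $(g_i,\tau_i,\omega_i)$, and it implies $\theta\in\mathcal F$. By (2.1), $\mathbb P(B_i^c)\le1/s$. Also $\mathbb P(B_i)\ge1/2$, since $\theta_1=0$ when $s=1$. Define

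$$\Sigma=s\,\mathbb E[g\otimes g],\qquad Q=(2n\Sigma+36D^2I)^{-1},\qquad W=\sum_{i=1}^s\mathbf 1_{B_i}\,\omega_i\,Qg_i .$$

We evaluate $\mathbb E\langle b(\theta),W\rangle$ in two ways. Note that $W=0$ unless $\theta\in\mathcal F$.

First, the vectors $\omega_iQg_i$ are independent and centered, so their sum has second moment $D^2\operatorname{tr}(Q^2\Sigma)$. Each $\mathbf 1_{B_i^c}\,\omega_iQg_i$ has second moment at most $D^2\operatorname{tr}(Q^2\Sigma)/s^2$. The triangle and Cauchy–Schwarz inequalities give

$$|\mathbb E\langle b(\theta),W\rangle|\le2D\sqrt{R\operatorname{tr}(Q^2\Sigma)}.\qquad(2.3)$$

Second, Proposition 2.1 and (2.2) show that, on $B_i$,

$$\mathbb E[\omega_i\,b(\theta)\,|\,\theta_i,g_i]=A_{\theta_i}g_i-g_i+e_i,\qquad\|e_i\|\le D\sqrt{R/s}.$$

We take the inner product with $Qg_i$ and average over $g_i$. The three resulting terms satisfy

$$s\,\mathbb E\big[\langle A_{\theta_i}g_i,Qg_i\rangle\,|\,\theta_i\big]=\operatorname{tr}(QA_{\theta_i}\Sigma)\le\sqrt{2nR\operatorname{tr}(Q^2\Sigma^2)},$$

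$$s\,\mathbb E\langle g_i,Qg_i\rangle=\operatorname{tr}(Q\Sigma),\qquad s\,\mathbb E\big[|\langle e_i,Qg_i\rangle|\,\big|\,\theta_i\big]\le D\sqrt{R\operatorname{tr}(Q^2\Sigma)}.$$

Summing over $i$, and using (2.3) and $\mathbb P(B_i)\ge1/2$, we obtain

$$\operatorname{tr}(Q\Sigma)\le\sqrt{2nR\operatorname{tr}(Q^2\Sigma^2)}+6D\sqrt{R\operatorname{tr}(Q^2\Sigma)}\le\sqrt{2R\operatorname{tr}(Q\Sigma)}.$$

The last step uses $(x+y)^2\le2x^2+2y^2$ and the definition of $Q$. Hence, with $\Gamma=\mathbb E[g\otimes g]$ and $\eta=18D^2/(ns)$,

$$R\ge\frac12\operatorname{tr}(Q\Sigma)=\frac1{4n}\operatorname{tr}\big[\Gamma(\Gamma+\eta I)^{-1}\big].$$

For any finite $\mathcal G_0\subset\mathcal G$, Lemma 3.2 provides a distribution of $g$ for which the right side is at least

$$\frac1{24n}\min_{N\ge0}\left[N+\frac{w_N(\mathcal G_0)^2}{\eta}\right].$$

Letting $\mathcal G_0$ run through finer and finer nets of $\mathcal G$ completes the proof. ■

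Theorem 2.1 also bounds the maximal risk of every linear smoother, with $k=T=1$. Indeed, the mean of a linear smoother is linear in $r$, so Proposition 2.1 holds with $e=0$ and with the operator $A_r$ constructed in subsection 3.1.

## 2.2 Convex classes

Convexity alone supplies two choices of $\mathcal G$. One consists of rescaled elements of $\mathcal F_\rho=\{f\in\mathcal F:\|f\|\le\rho\}$. The other consists of the residuals left after approximating all of $\mathcal F$ with a few of its own elements.

**Theorem 2.2** *There are absolute constants $c,C>0$ such that the following hold.*

*(i) For $0<\rho\le1$,*

$$\mathcal R(n,k,T)\ge c\min_{N\ge0}\left[\frac Nn+\frac{w_N(\mathcal F_\rho)^2}{(1+\rho\sqrt k)\,\ell^2}\right].$$

*(ii) Let $s_k=\min\{N\ge1:w_N\le N/\sqrt k\}$ and $J=\lceil Cs_k\ell\rceil$. Then*

$$\mathcal R(n,k,T)\ge c\min_{N\ge0}\left[\frac Nn+\frac{w_{N+J}^2}{s_k\,\ell^4}\right].$$

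A projection estimate of dimension $N$ has risk of order at most $N/n+w_N^2$. Statement (ii) says that, apart from logarithms and the shift $J$, bagging can divide the second term by at most $s_k$. This number depends on the subsample size, and not on $n$.

## 2.3 Convex hulls of dictionaries

**Definition 2.1** *A dictionary is a set $\Phi$ of functions bounded by 1 which, for some $K,v>0$ and all $\varepsilon\in(0,1]$, can be covered by $K\varepsilon^{-v}$ balls of radius $\varepsilon$ in $L^2(\mu)$. Its hull is the closed convex hull of $\Phi\cup(-\Phi)$.*

For hulls, a useful base learner combines a linear fit with one nonlinear fit on the subsample.

**Proposition 2.2** *If $\mathcal F$ is the hull of a dictionary and $T\ge n/k$, then for all $N\ge0$,*

$$\mathcal R(n,k,T)\le\frac{2N+C}n+\min\left\{w_N^2,\ Cw_N\sqrt{\frac{\ln(en)}k}\right\}.$$

Let $k_n=\lfloor n^\gamma\rfloor$ with $\gamma\in[0,1]$, and let $n/k_n\le T_n\le n^A$ for some fixed $A$. Define

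$$\alpha=\liminf_{N\to\infty}\frac{-\ln w_N}{\ln N},\qquad\beta(\gamma)=\liminf_{n\to\infty}\frac{-\ln\mathcal R(n,k_n,T_n)}{\ln n}.$$

Thus $\beta(\gamma)$ is the supremum of the $b$ for which $\mathcal R(n,k_n,T_n)=\mathrm O(n^{-b})$. The covering condition gives $\alpha\ge1/v>0$. The statements below hold for every admissible sequence $(T_n)$.

**Theorem 2.3** *Let $\mathcal F$ be the hull of a dictionary.*

*(i) If $\alpha=\infty$, then $\beta(\gamma)=1$ for all $\gamma\in[0,1]$.*

*(ii) If $\alpha<\infty$, then*

$$\beta(0)=\frac{2\alpha}{2\alpha+1},\qquad\beta(1)=\frac{2\alpha+1}{2\alpha+2},$$

*and, for all $\gamma\in[0,1]$,*

$$\max\left\{\beta(0),\ \frac{2\alpha+\gamma}{2\alpha+2}\right\}\le\beta(\gamma)\le(1-\gamma)\beta(0)+\gamma\beta(1).\qquad(2.4)$$

Projection estimates attain the exponent $\beta(0)$. By the comment ending subsection 2.1, no linear smoother exceeds it. Since $\beta(0)<\beta(1)$ in case (ii), we obtain the following dichotomy.

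**Corollary 2.1** *Let $\mathcal F$ be the hull of a dictionary. The following are equivalent.*

*(i) For some $\gamma<1$, bagging with polynomially many subsamples of size $\lfloor n^\gamma\rfloor$ attains the minimax exponent.*

*(ii) Linear smoothers attain the minimax exponent.*

*(iii) The widths $w_N$ decrease faster than every power of $N$.*

The left side of (2.4) is attained by the examples of the next subsection. The right side cannot be lowered either.

**Proposition 2.3** *Let $\mu$ be uniform on $[0,1]$. For every $\alpha\in(0,\infty)$ and $\varepsilon>0$, there is a dictionary whose hull has width exponent $\alpha$ and satisfies, for all $\gamma\in[0,1]$,*

$$\beta(\gamma)\ge(1-\gamma)\beta(0)+\gamma\beta(1)-\varepsilon .$$

## 2.4 Trees and networks

Fix $d\ge1$ and consider two dictionaries.

- *Trees.* The design is uniform on $[0,1]^d$, and $\Phi$ consists of the indicators of axis-parallel boxes. The hull is the closure of the sums of regression trees whose leaf values have absolute sum at most 1. Here $\alpha=1/2$.
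- *Networks.* The design is uniform on the unit ball of $\mathbb R^d$, and $q\ge0$ is an integer. The dictionary consists of the functions $2^{-q}(\mathbf a\cdot\mathbf x-b)_+^q$, with $\mathbf a$ a unit vector and $|b|\le1$. The cases $q=0$ and $q=1$ give threshold and ReLU units. Here $\alpha=(2q+1)/(2d)$.

**Theorem 2.4** *Fix $A\ge1$. For the hulls of both dictionaries, uniformly over $1\le k\le n$ and $n/k\le T\le n^A$, the risk $\mathcal R(n,k,T)$ equals*

$$\min\left\{n^{-\frac{2\alpha}{2\alpha+1}},\ n^{-\frac{2\alpha+1}{2\alpha+2}}\left(\frac nk\right)^{\frac1{2\alpha+2}}\right\}$$

*up to constants and powers of $\ln(en)$.*

We close this section with three remarks.

1. At $k=n$, Theorem 2.4 gives known rates; see Fang, Guntuboyina and Sen [11] for boxes and Parhi and Nowak [18] for ReLU networks. The value of $\beta(1)$ in Theorem 2.3 likewise reflects classical entropy bounds for convex hulls (Ball and Pajor [1], Siegel and Xu [20]). What is new is the dependence on $k$. For sums of trees, no forest with $k\le\sqrt n$ improves on linear smoothers by more than a logarithmic factor in maximal risk.

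2. Theorem 2.2 allows the dimension to grow. Take the hull of the $d$ stumps $\operatorname{sign}(x_j-1/2)$ under the uniform design on $[0,1]^d$, with $n\le d\le n^A$. The stumps are orthonormal, so $w_N^2\ge1-N/d$, and statement (i) gives $\mathcal R\ge c/(\ell^2\sqrt k)$. The proof of Proposition 2.2 shows that one subsample already achieves $C\sqrt{\ln(en)/k}$. Here, polynomially many further subsamples bring at most a logarithmic gain.

3. The results concern maximal risks of averages. They do not cover procedures that select the base learner, or refit the ensemble, using the full sample. Because of the logarithmic factors, they also do not separate $k=n$ from $k=n/\ln n$.

# 3 Proofs

## 3.1 Proof of Proposition 2.1

For a random element $U$ of $L^2(\mu)$, write $\mathbb V U=\mathbb E\|U-\mathbb EU\|^2$. Let $H=h(Z_1,\dots,Z_k)$. Each $H_t$ is distributed as $H$, and given the data they are i.i.d. with some conditional mean $\bar H$. Hence

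$$\mathbb Vr_n^\star=\mathbb V\bar H+\frac{\mathbb VH-\mathbb V\bar H}T\ge\frac{\mathbb VH}T,$$

so that $\mathbb V_rH\le TR$.

For $g\in L^2(\mu)$, put $S_g(Z)=Yg(\mathbf X)/(1+Yr(\mathbf X))$. Since $|r|\le1/2$,

$$\mathbb E_rS_g=0,\qquad\mathbb E_rS_g^2=\int\frac{g^2}{1-r^2}\,\mathrm d\mu\le2\|g\|^2 .$$

Define

$$A_rg=\mathbb E_r\Big[(r_n^\star-\mathbb E_rr_n^\star)\sum_{i=1}^nS_g(Z_i)\Big].$$

For every $u\in L^2(\mu)$, the Cauchy–Schwarz inequality gives $\|A_r^*u\|^2\le2n\,\mathbb V_r\langle r_n^\star,u\rangle$. Summing over an orthonormal basis bounds the squared Hilbert–Schmidt norm of $A_r$ by $2nR$.

For $g\in\mathcal G$ and $|t|\le1$, the density of $P_{r+tg}$ with respect to $P_r$ is $1+tS_g$. Since $r_n^\star$ and $H$ have the same mean,

$$\mathbb E_{r+tg}\,r_n^\star=\mathbb E_r\Big[r_n^\star\prod_{i=1}^n(1+tS_g(Z_i))\Big]=\mathbb E_r\Big[H\prod_{i=1}^k(1+tS_g(Z_i))\Big].$$

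The middle expression has derivative $A_rg$ at $t=0$. Write the last product as $\sum_jt^j\sigma_j$, where $\sigma_j$ is the $j$-th elementary symmetric polynomial in $S_g(Z_1),\dots,S_g(Z_k)$. Under $P_r$, the $\sigma_j$ are orthogonal, they are centered for $j\ge1$, and

$$\mathbb E_r\sigma_j^2\le\binom kj\Big(\frac2k\Big)^j\le\frac{2^j}{j!}.$$

Set $p(t)=\sum_{j\le D}t^j\,\mathbb E_r[H\sigma_j]$. As $D\ge2e^2$ and $D\ge\ln(sT)$, the remainder satisfies

$$\|e(t)\|^2\le\mathbb V_rH\sum_{j>D}\frac{2^j}{j!}\le TR\Big(\frac{2e}D\Big)^D\le TRe^{-D}\le\frac Rs .$$

## 3.2 Proof of Theorem 2.2

In both parts we apply Theorem 2.1 with $s\le\lceil\sqrt k\rceil\le n$, so that $D\le C\ell$.

$(i)$ Take $s=\lceil\rho\sqrt k\rceil$ and $\mathcal G=\mathcal F_\rho/(2s)$. Its elements have norm at most $k^{-1/2}$. By convexity, the sums in (2.1) always belong to $\frac12\mathcal F$. Finally, $s\,w_N(\mathcal G)^2=w_N(\mathcal F_\rho)^2/(4s)$.

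$(ii)$ Take $s=s_k$ and $\delta=\min\{1,s/\sqrt k\}$. Then $\delta\ge w_s$ and $\delta\ge k^{-1/2}$. By Lemma 3.3, there are $f_1,\dots,f_m\in\mathcal F$, with $m\le J$, such that each $f\in\mathcal F$ can be written as

$$f=\sum_{j=1}^ma_j(f)f_j+u(f),\qquad|a(f)|_2\le1,\quad\|u(f)\|\le2\delta .$$

Here $|\cdot|_p$ denotes the $\ell^p$ norm of a vector. Let $\mathcal G=\{\kappa u(f):f\in\mathcal F\}$, where $\kappa=1/(C_1s\ell)$ and $C_1$ is a large absolute constant. Elements of $\mathcal G$ have norm at most $k^{-1/2}$ and belong to $\kappa(1+\sqrt J)\mathcal F\subset\frac12\mathcal F$.

To check (2.1), take $f^1,\dots,f^s\in\mathcal F$ and $t_1,\dots,t_s\in[0,1]$. Then

$$\sum_{i=1}^s\varepsilon_it_i\,\kappa u(f^i)\in\kappa\,(s+\sqrt J\,\xi)\,\mathcal F,\qquad\text{where }\xi=\Big|\sum_{i=1}^s\varepsilon_it_i\,a(f^i)\Big|_2 .$$

We have $\mathbb E\xi\le\sqrt s$, and changing one sign changes $\xi$ by at most 2. By the bounded differences inequality, $\xi\le\sqrt s+\sqrt{2s\ln s}$ with probability at least $1-1/s$. On this event $s+\sqrt J\xi\le Cs\ell$, which proves (2.1) for $C_1$ large.

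Since $f-u(f)$ lies in a fixed space of dimension at most $J$, we have $w_N(\mathcal G)\ge\kappa\,w_{N+J}$. Theorem 2.1 now gives the result.

## 3.3 Proof of Proposition 2.2

Let $E$ be a subspace with orthonormal basis $e_1,\dots,e_N$, and let $\Pi$ be the projection onto $E^\perp$. Given any estimate $\hat f$ based on $k$ observations, consider the base learner

$$h=\sum_{j=1}^N\Big(\frac1k\sum_{i=1}^kY_ie_j(\mathbf X_i)\Big)e_j+\Pi\hat f .$$

After bagging, each coefficient in the sum is unbiased and has variance at most $1/n+1/(kT)\le2/n$. Applying Jensen's inequality to the other component, we get

$$\mathbb E\|r_n^\star-r\|^2\le\frac{2N}n+\mathbb E\|\Pi(\hat f-r)\|^2.\qquad(3.1)$$

Let $\delta=\sup_{f\in\mathcal F}\|\Pi f\|\le1$. The choice $\hat f=0$ bounds the last term by $\delta^2$. When $k\le C\ln(en)$, this is also at most $C\delta\sqrt{\ln(en)/k}$.

For larger $k$, take a $1/n$-net $\Phi_n\subset\Phi$ of cardinality at most $Cn^v$. For $\varphi\in\Phi_n$, the variable $Y\,\Pi\varphi(\mathbf X)$ has mean $\langle r,\Pi\varphi\rangle$ and variance at most $\delta^2$. Estimate this mean by the median $m_\varphi$ of $\lceil C\ln(en)\rceil$ block averages (see [16]). Chebyshev's inequality in each block, Hoeffding's inequality across blocks and a union bound show that, with probability at least $1-1/n$,

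$$\max_{\varphi\in\Phi_n}|m_\varphi-\langle r,\Pi\varphi\rangle|\le\Delta:=C\delta\sqrt{\frac{\ln(en)}k}.$$

Let $\hat f$ minimize $\max_{\varphi\in\Phi_n}|m_\varphi-\langle f,\Pi\varphi\rangle|$ over a finite $1/n$-net of $\mathcal F$. On the event above, $|\langle\hat f-r,\Pi\varphi\rangle|\le2\Delta+3/n$ for every $\varphi\in\Phi$. Since $\hat f-r\in2\mathcal F$,

$$\|\Pi(\hat f-r)\|^2\le2\sup_{\varphi\in\Phi}|\langle\hat f-r,\Pi\varphi\rangle|\le4\Delta+\frac6n .$$

Off this event, the left side is at most 4. We insert these bounds in (3.1) and take the infimum over $E$.

## 3.4 Proof of Theorem 2.3

For $0<\alpha'<\alpha$, we have $w_N\le CN^{-\alpha'}$ for all $N\ge1$. Apply Proposition 2.2 with $N=\lceil n^{1/(2\alpha'+1)}\rceil$ and with $N=\lceil(n/\sqrt k)^{1/(\alpha'+1)}\rceil$. This yields

$$\mathcal R(n,k,T)\lesssim\min\Big\{n^{-\frac{2\alpha'}{2\alpha'+1}},\ n^{-\frac{\alpha'}{\alpha'+1}}\,k^{-\frac1{2\alpha'+2}}\Big\}.\qquad(3.2)$$

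$(i)$ Letting $\alpha'\to\infty$ gives $\beta(\gamma)\ge1$. Conversely, Theorem 2.2 (i) with $\rho=k^{-1/2}$ gives $\mathcal R\ge c/(n\ell^2)$, because $w_0(\mathcal F_\rho)^2\ge c/k$.

$(ii)$ Letting $\alpha'\uparrow\alpha$ in (3.2) gives

$$\beta(\gamma)\ge\max\Big\{\frac{2\alpha}{2\alpha+1},\ \frac{2\alpha+\gamma}{2\alpha+2}\Big\}.\qquad(3.3)$$

For the converse, put

$$\sigma=\frac\gamma{2\alpha+2},\qquad x_0=\frac{1-\sigma}{2\alpha+1},$$

and note that $x_0\ge\sigma$. Fix $x>x_0$, $\sigma'\in(\sigma,x)$ and $\alpha''>\alpha$. The bounds $w_N\le CN^{-\alpha'}$, with $\alpha'$ close to $\alpha$, imply $s_{k_n}\le Cn^{\sigma'}$.

There are infinitely many integers $M$ with $w_M\ge M^{-\alpha''}$. For such an $M$, take $n=\lceil M^{1/x}\rceil$. When $M$ is large, the shift $J$ in Theorem 2.2 (ii) is at most $M/2$. Distinguishing the cases $N\ge M/2$ and $N<M/2$, we find

$$\mathcal R(n,k_n,T_n)\ge c\min\Big\{\frac Mn,\ \frac{M^{-2\alpha''}}{n^{\sigma'}\ell^4}\Big\}.$$

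Thus $\beta(\gamma)\le\max\{1-x,\ 2\alpha''x+\sigma'\}$. Let $\alpha''\downarrow\alpha$, $\sigma'\downarrow\sigma$ and $x\downarrow x_0$. Both terms tend to $1-x_0$, so

$$\beta(\gamma)\le\frac{2\alpha}{2\alpha+1}+\frac\gamma{(2\alpha+1)(2\alpha+2)}.\qquad(3.4)$$

The bounds (3.3) and (3.4) agree at $\gamma=0$ and at $\gamma=1$, where they give the stated values. Since (3.4) is affine in $\gamma$, (2.4) follows.

## 3.5 Proof of Proposition 2.3

We build a dictionary in which the coarse part of each element identifies its fine part.

A random $2^j\times2^i$ matrix $U$ with independent uniform entries $\pm2^{-j/2}$ satisfies, with positive probability, $\frac12|x|_2\le|Ux|_2\le\frac32|x|_2$ for all $x$ with at most $m=\lfloor c2^j/i\rfloor$ nonzero coordinates (Baraniuk et al. [3]). Fix such a matrix $U_{ij}$ for $1\le j<i$, and let $U_{ii}$ be a normalized Hadamard matrix. Then, for all $x\in\mathbb R^{2^i}$,

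$$|x|_2\le C\big(|U_{ij}x|_2+\sqrt{i2^{-j}}\,|x|_1\big),\qquad|U_{ij}x|_2\le C\big(|x|_2+\sqrt{i2^{-j}}\,|x|_1\big).\qquad(3.5)$$

To see this, split $x$ into blocks of $m$ coordinates in decreasing order of magnitude. The Euclidean norms of all blocks but the first sum to at most $|x|_1/\sqrt m$. When $m=0$, (3.5) is trivial.

On $([0,1],\mu)$, take a uniform variable $V$ and uniform signs $\xi_{ij}$, all independent. The maps $I_{ij}y=\xi_{ij}2^{j/2}y_{\lceil2^jV\rceil}$ are isometries from $\mathbb R^{2^j}$ onto mutually orthogonal subspaces $E_{ij}$ of $L^2(\mu)$. They send the columns of $U_{ij}$ to functions with values $\pm1$. Fix $\eta\in(0,\alpha)$, put $a=\alpha-\eta$, and define

$$\varphi_{il}=c_0\,2^{-i\eta}\sum_{j=1}^i2^{-ja}\,I_{ij}U_{ij}\mathbf e_l,\qquad i\ge1,\quad1\le l\le2^i,$$

where $\mathbf e_l$ is the $l$-th coordinate vector and $c_0=2^a-1$. Since $|\varphi_{il}|\le2^{-i\eta}$, these functions form a dictionary.

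Let $E(i_0,j_0)$ be the sum of the $E_{ij}$ with $i\le i_0$ and $j\le j_0$. Its dimension is at most $i_02^{j_0+1}$, and every $\varphi_{il}$ lies within $C(2^{-j_0\alpha}+2^{-i_0\eta})$ of it. Taking $i_0=\lceil j_0\alpha/\eta\rceil$ gives $w_N\le C(N/\ln N)^{-\alpha}$ for $N\ge2$. Conversely, the projections of the $\varphi_{il}$ onto $E_{ii}$ are $2^i$ orthogonal vectors of norm $c_02^{-i\alpha}$, so $w_{2^{i-1}}\ge c2^{-i\alpha}$. The width exponent is therefore $\alpha$.

Put $s=k^{1/(2a+2)}$ and $N=(n/s)^{1/(2a+1)}\ge s$. Apply Proposition 2.2 with sample size $k$, and project the resulting estimate onto $\mathcal F$. This gives an estimate $\hat f\in\mathcal F$, based on $k$ observations, with $\mathbb E\|\hat f-r\|^2\lesssim s/k$. Write

$$\hat f-r=\sum_iv_i,\qquad v_i=\sum_lx_{il}\varphi_{il},\qquad\sum_i|x_i|_1\le2 .$$

The $v_i$ are mutually orthogonal. We use (3.1) with $E=E(i_0,j_0)$, where now $j_0=\lceil\log_2(2N)\rceil$ and $i_0=\lceil\eta^{-1}\log_2(2n)\rceil$.

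The indices $i>i_0$ contribute at most $4/n^2$ to $\|\Pi(\hat f-r)\|^2$. The remaining indices with $i\le j_0$ contribute nothing. For $j_0<i\le i_0$, the first inequality in (3.5), at level $j=\lceil\log_2(2s)\rceil$, gives

$$2^{-i\eta}|x_i|_2\lesssim s^a\|v_i\|+s^{-1/2}|x_i|_1 .$$

The second inequality, at the levels $j>j_0$, then gives

$$\|\Pi v_i\|^2\lesssim N^{-2a}\big(s^{2a}\|v_i\|^2+s^{-1}|x_i|_1^2\big).$$

We sum over $i$ and use $s^{2a+1}/k=1/s$. By (3.1),

$$\mathcal R(n,k,T)\lesssim\frac Nn+\frac{N^{-2a}}s=\frac{2N}n .$$

Hence $\beta(\gamma)$ is at least the right side of (3.4) with $a$ in place of $\alpha$. Taking $\eta$ small proves the proposition.

## 3.6 Proof of Theorem 2.4

Both dictionaries are Hölder continuous images in $L^2(\mu)$ of bounded finite-dimensional parameter sets, so they satisfy Definition 2.1. We claim that, for all $N\ge1$,

$$w_N\le C(\ln eN)^CN^{-\alpha}\quad\text{and}\quad w_N(\mathcal F_\rho)\ge cN^{-\alpha}\ \text{ for }\rho=\min\{1,CN^{-\alpha}\}.\qquad(3.6)$$

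Admit this, and let

$$N_1=\Big\lceil\min\big\{n^{1/(2\alpha+1)},\ (n/\sqrt k)^{1/(\alpha+1)}\big\}\Big\rceil.$$

Then $N_1/n$ is of the same order as $N_1^{-2\alpha}/(1+N_1^{-\alpha}\sqrt k)$, and as the rate in the theorem. Proposition 2.2 gives $\mathcal R\lesssim N_1/n$. Theorem 2.2 (i), with the radius associated with $N_1$ in (3.6), gives $\mathcal R\ge cN_1/(n\ell^2)$, on distinguishing $N\ge N_1$ from $N<N_1$. It remains to prove (3.6).

*Trees.* The indicator of an interval has at most two nonzero Haar wavelet coefficients at level $j$, each with square at most $2^{-j}$. The indicator of a box therefore has energy at most $C2^{-(j_1+\dots+j_d)}$ at the tensor level $(j_1,\dots,j_d)$. The levels with $j_1+\dots+j_d\le m$ span a space of dimension $\mathrm O(m^{d-1}2^m)$ and leave a squared error $\mathrm O(m^{d-1}2^{-m})$. This proves the first bound.

For the second, the indicators of $2N$ disjoint slabs of equal volume are orthogonal and have norm $(2N)^{-1/2}$. Their mean squared distance to any space of dimension $N$ is at least $1/(4N)$.

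*Networks.* The following estimates are close to those of Siegel and Xu [20]. Consider piecewise polynomials of degree $q$ on a grid of mesh $u$, a space of dimension $\mathrm O(u^{-d})$. An element of $\Phi$ is a polynomial on every cell that misses its hyperplane. On the other cells, of total measure $\mathrm O(u)$, it is $\mathrm O(u^q)$. The error is thus $\mathrm O(u^{q+1/2})$, which proves the first bound.

For the second, let $m=q+1+d$ and

$$\psi(t)=\sum_{l=0}^m(-1)^l\binom ml(t-l)_+^q .$$

This function is nonzero and supported on $[0,m]$. Its Fourier transform satisfies

$$|\hat\psi(z)|=q!\,\frac{|1-e^{-\mathrm iz}|^m}{|z|^{q+1}}\le C\min\{|z|^d,1\},$$

so that $|\hat\psi(z)|^2\le C|z|^{d-1}$. For $u\le1/(2m)$, put

$$g(\mathbf x)=2^{-m-q}\,u^q\,\psi\Big(\frac{\mathbf a\cdot\mathbf x-b}u\Big),$$

with $\mathbf a$ uniform on the sphere and $b$ independent and uniform on $[-1/2,0]$. Then $g\in\mathcal F$ and $cu^{2q+1}\le\|g\|^2\le Cu^{2q+1}$.

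Let $f\in L^2(\mu)$, extended by zero outside the ball. Plancherel's identity in $b$, followed by polar coordinates, gives

$$\mathbb E\langle f,g\rangle^2\le Cu^{2q+2}\iint|\hat f(z\mathbf a)|^2\,|\hat\psi(uz)|^2\,\mathrm dz\,\mathrm d\mathbf a\le Cu^{2q+1+d}\|f\|^2 .$$

Hence $\mathbb E\operatorname{dist}(g,E)^2\ge u^{2q+1}(c-CNu^d)$ for every space $E$ of dimension $N$. Taking $u$ to be a small multiple of $N^{-1/d}$ proves the second bound.

## 3.7 Three technical lemmas

**Lemma 3.1** *For each integer $D\ge1$, there is a finitely supported pair $(\tau,\omega)$, with $\tau$ symmetric on $[-1,1]$ and $|\omega|=D$, that satisfies (2.2).*

**Proof of Lemma 3.1** The interpolation formula of M. Riesz ([24], Chapter X) states that every trigonometric polynomial $f$ of degree at most $D$ satisfies

$$f'(0)=D\sum_{j=1}^{2D}(-1)^{j+1}\pi_jf(u_j),\qquad u_j=\frac{(2j-1)\pi}{2D},\quad\pi_j=\frac1{4D^2\sin^2(u_j/2)}.$$

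The choice $f(u)=\sin Du$ shows that $\sum_j\pi_j=1$. Let $(\tau,\omega)=(\sin u_j,(-1)^{j+1}D)$ with probability $\pi_j$, and apply the formula to $f(u)=p(\sin u)$. Exchanging $j$ and $2D+1-j$ shows that $\tau$ is symmetric. ■

The next lemma is a form of the classical comparison between linear and projection estimates (Donoho, Liu and MacGibbon [10]).

**Lemma 3.2** *Let $\mathcal G_0\subset L^2(\mu)$ be finite and let $\eta>0$. There is a distribution on $\mathcal G_0$ for which $\Gamma=\mathbb E[g\otimes g]$ satisfies*

$$\operatorname{tr}\big[\Gamma(\Gamma+\eta I)^{-1}\big]\ge\frac16\min_{N\ge0}\left[N+\frac{w_N(\mathcal G_0)^2}\eta\right].$$

**Proof of Lemma 3.2** Choose a distribution maximizing the left side, and call the maximum $\Psi$. Differentiating toward the point mass at any $g\in\mathcal G_0$ gives

$$\eta\,\|(\Gamma+\eta I)^{-1}g\|^2\le\eta\operatorname{tr}\big[\Gamma(\Gamma+\eta I)^{-2}\big]\le\Psi .$$

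Let $E$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue larger than $\eta$. Each contributes at least $1/2$ to $\Psi$, so $\dim E\le2\Psi$. On $E^\perp$ we have $(\Gamma+\eta I)^{-1}\ge I/(2\eta)$, so $\operatorname{dist}(g,E)^2/\eta\le4\Psi$. Adding the two bounds proves the lemma. ■

The last lemma adapts the determinant argument behind volumetric spanners (Hazan and Karnin [14]).

**Lemma 3.3** *Let $N\ge1$ and $\delta\in(0,1]$ with $\delta\ge w_N$. There are $f_1,\dots,f_m\in\mathcal F$, with $m\le CN\ln(e/\delta)$ for an absolute constant $C$, such that every $f\in\mathcal F$ can be written as $\sum_ja_jf_j+u$ with $|a|_2\le1$ and $\|u\|\le2\delta$.*

**Proof of Lemma 3.3** Starting from $m=0$, let $M=4\delta^2I+\sum_{j\le m}f_j\otimes f_j$. As long as some $f\in\mathcal F$ has $\langle f,M^{-1}f\rangle>1$, append it to the list. Each step at least doubles the determinant of $M/(4\delta^2)$.

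The eigenvalues of $\sum_{j\le m}f_j\otimes f_j$ sum to at most $m$, and those after the $N$ largest sum to at most $m\delta^2$. By concavity of the logarithm,

$$m\ln2\le N\ln\Big(1+\frac m{4N\delta^2}\Big)+\frac m4 .$$

The procedure therefore stops with $m\le CN\ln(e/\delta)$. At that point, for $f\in\mathcal F$, put $a_j=\langle f_j,M^{-1}f\rangle$ and $u=4\delta^2M^{-1}f$. Then $f=\sum_ja_jf_j+u$ and

$$|a|_2^2+\frac{\|u\|^2}{4\delta^2}=\langle f,M^{-1}f\rangle\le1 .$$

■
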